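# Distortion of Orthogonal Grassmann&Stiefel Eigenmaps on Convex Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The orthogonal Grassmann&Stiefel Eigenmaps algorithm aligns orthonormal tangent frames on a data manifold and integrates them by least squares. It is meant to give a locally isometric embedding, which an intrinsically curved manifold does not have. We ask whether it gives an embedding at all. For every nonnegatively curved disc with convex boundary and total curvature $2\pi\alpha$, we prove that its large-sample limit is a diffeomorphism which multiplies geodesic distances by factors between $(1-\alpha)/(2-\alpha)$ and $1+4\alpha$. The lower bound is sharp for every $\alpha>0$. On convex pieces exhausting a complete surface, the algorithm attains in the limit the least distortion of any mapping to the plane. Without either convexity assumption it can fold the surface, however small the total absolute curvature.

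## 1 Introduction

The aim of Manifold Learning (ML) is to give low-dimensional coordinates to an unknown $q$-dimensional **Data manifold** $\mathbf X\subset R^p$, using a sample $X_1,\dots,X_n\in\mathbf X$. Bernstein and Kuleshov [1] proposed to estimate the tangent spaces $L(X)$ first and to derive the coordinates from them. Their **Orthogonal Grassmann&Stiefel Eigenmaps** (OGSE) algorithm chooses $p\times q$ matrices $H_i$, whose columns are orthonormal bases of the estimated tangent spaces, to minimize

$$\sum_{i,j}K_{ij}\|H_i-H_j\|_F^2, \tag{1}$$

where the weights $K_{ij}$ vanish for distant points. It then chooses $h_i\in R^q$ to minimize

$$\sum_{i,j}K_{ij}\|X_j-X_i-H_i(h_j-h_i)\|^2. \tag{2}$$

The resulting **Embedding mapping** $h$ is described in Ref. [1] as locally isometric. By Gauss's theorem this is impossible on an intrinsically curved manifold. There the frames are not integrable, and nothing in (2) visibly prevents $h$ from folding. A fold identifies different points and so rules out exact reconstruction. Thus we ask: *is $h$ one-to-one on a curved manifold, and how much does it distort distances?*

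Recovery guarantees for Hessian Eigenmaps [2], Maximum Variance Unfolding [3] and the closely related Parallel Vector Field Embedding [4] assume a flat manifold. On curved manifolds, Laplace eigenfunctions provide local charts [5]. Least squares integration of frames is also standard in surface meshing [6], where folds occur and are removed by separate procedures [7], [8]. We know of no earlier theorem that guarantees injectivity of this construction from the signs of the curvatures alone.

Good planar charts are known to exist by other constructions. The closest result is that of Bonk and Lang [9]. In particular, they show that a complete nonnegatively curved plane of total curvature $2\pi\alpha<2\pi$ maps onto $R^2$ with the optimal distortion $1/(1-\alpha)$. Here **distortion** is the product of the Lipschitz constants of a mapping and its inverse. Convex regions of the round sphere are treated in Ref. [10], and conformal charts under pointwise curvature bounds in Ref. [11].

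In this paper we answer the question for uniformly sampled convex surfaces ($q=2$). Our bounds depend only on total curvature, and they show that the OGSE itself attains the Bonk–Lang constant.

In Section 2 we state and solve the limit form of (1), (2). Section 3 contains the distortion bounds. Convergence of the sample-based solution is proved in Section 4. Examples of sharpness and of folding are given in Section 5.

## 2 Limit Embedding problem

Let $\mathbf X\subset R^p$ be a smooth surface diffeomorphic to a closed disc, with geodesic distance $d$, Gauss curvature $\kappa$ and boundary geodesic curvature $\kappa_g$.

**Limit OGSE definition.** Find an orthonormal tangent frame $H$ minimizing the first of the integrals

$$\int_{\mathbf X}\|dH\|_F^2,\qquad \int_{\mathbf X}\|dh-H^T\|_F^2, \tag{3}$$

and then a mapping $h:\mathbf X\to R^2$ minimizing the second. Both are sought in $W^{1,2}$, without boundary conditions.

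**Note.** We use the full least squares problem (2), which is formula (69) of Ref. [1]. Step 3.1ort there also discards certain terms $\xi_i$ of the normal equations. A formal Taylor expansion, not used below, indicates that they are not negligible: without them the limit becomes the conformal mapping $F$ defined next, whose distortion is not bounded in terms of total curvature (Example 1).

Define $w=e^u$ by

$$-\Delta_{\mathbf X}u=\kappa,\qquad u|_{\partial\mathbf X}=0. \tag{4}$$

Parameterize $\mathbf X$ conformally by the closed unit disc $\overline{\mathbb D}$, with any chosen interior point at $\zeta=0$. By (4), dividing the metric by $w^2$ makes it flat. The metric is therefore $w^2|dz|^2$, where $z=F(\zeta)$ is holomorphic and $F'\ne0$ on $\overline{\mathbb D}$. We identify $R^2$ with $\mathbb C$ and put $\psi=wF'$.

**Lemma 1.** Up to a rigid motion, the solution of (3) is $H^T=w\,dz$ and

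$$2h=T\psi+G,\qquad T\psi(\zeta)=\frac1\pi\int_{\mathbb D}\frac{\psi(\eta)}{\bar\zeta-\bar\eta}\,dA(\eta), \tag{5}$$

where $G'$ is the orthogonal projection of $\psi$ onto the holomorphic functions in $L^2(\mathbb D)$.

*Proof:* The assertion about $H$ is the known relation between Coulomb frames and conformal coordinates [12], [13]. Up to a reflection, any admissible frame is a rotation of this one by an angle $\gamma\in W^{1,2}$. Its energy is $\int\|\mathrm{II}\|^2+2\int|d\gamma+{*du}|^2$, where $\mathrm{II}$ is the second fundamental form. The cross term integrates to zero because $u=0$ on the boundary. Hence the minimizers have constant $\gamma$.

In the coordinate $\zeta$, the second integral in (3) is $2\int(|\partial h-\psi|^2+|\bar\partial h|^2)\,dA$. Since $\partial T\psi=\psi$, its normal equations for (5) read

$$(G'-\psi,\partial\varphi)+(\bar\partial T\psi,\bar\partial\varphi)=0.$$

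For compactly supported $\varphi$ this follows by integration by parts. For $\varphi=\zeta^m$ it follows from the definition of $G'$. For $\varphi=\bar\zeta^m$ it follows from Stokes' formula, because on the unit circle $T\psi$ is a series in positive powers of $\zeta$. These functions span a dense subspace of $W^{1,2}$. □

The mapping $h$ solves a smooth Neumann problem, so it is smooth up to the boundary. Put $f=F'/F'(0)$ and

$$P_f(\varphi)=\frac1\pi\int_{\mathbb D}\varphi f\,dA,\qquad S_f(\varphi)=-\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb D}\frac{\varphi f}{\bar\zeta^2}\,dA. \tag{6}$$

Note that $P_f(1)=1$ and $S_f(1)=0$. At the chosen point, (5) gives

$$2h_z=w(0)+P_f(w),\qquad 2|h_{\bar z}|=|S_f(w)|. \tag{7}$$

## 3 Distortion of the Embedding mapping

Call $\mathbf X$ a **Convex cap** if $\kappa\ge0$ and $\kappa_g\ge0$. Then $w\ge1$, and by the Gauss–Bonnet formula $\alpha=\frac1{2\pi}\int_{\mathbf X}\kappa$ lies in $[0,1]$.

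**Theorem 1.** On every Convex cap, $h$ is a diffeomorphism onto its image, and

$$\frac{1-\alpha}{2-\alpha}\,d(X,X')\le\|h(X)-h(X')\|\le(1+4\alpha)\,d(X,X'). \tag{8}$$

Moreover, for every unit vector $v\in L(X)$,

$$\|dh(v)\|\le\frac1{2-\alpha}+\frac{1+7\alpha}{2w(X)}. \tag{9}$$

**Note.** The lower constant is sharp for each $\alpha\in(0,1]$ (Example 1). As $\alpha\to0$ it tends to $1/2$, not to $1$. We do not claim that $1+4\alpha$ is sharp.

**Note.** The proof writes $w$ as a positive mixture of indicators of discs. The identity (12) used for this is a truncated variant of the Feynman formula for products of powers [14], [15], built on the stick-breaking construction [16]. Related mixtures appear in convex geometry [17]. Injectivity is obtained from monotonicity, as in Ref. [18].

*Proof:* If $\alpha=0$, then $h=z$ is an isometry. Let $\alpha>0$ and $\beta=\alpha/2$. Let $\mu$ be the curvature measure transferred to $\mathbb D$ and normalized to mass one. Green's formula for (4) gives

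$$w(\zeta)=\exp\Big\{\beta\int\log\Big(1+\frac1{x(\zeta,a)}\Big)d\mu(a)\Big\},\qquad x(\zeta,a)=\frac{|\zeta-a|^2}{(1-|\zeta|^2)(1-|a|^2)}. \tag{10}$$

Denote $\delta=\int(1-|a|)\,d\mu(a)$.

**Step 1 [Convexity of the boundary].** The boundary curvature of the flat metric is $\kappa_g-\partial_nu\ge0$, where $n$ is the outer normal. Hence $\mathrm{Re}(1+\zeta F''/F')\ge0$, and $F$ maps $\overline{\mathbb D}$ bijectively onto a convex region $\Omega$. The Herglotz formula gives

$$\log f(\zeta)=-2\int\log(1-\bar a\zeta)\,d\nu(a),\qquad d\nu=(\kappa_g-\partial_nu)\,\frac{ds}{2\pi}.$$

The integrand is harmonic in $a$. By Green's formula we may therefore replace $\nu$ by the probability measure $\alpha\mu+\kappa_g\,ds/2\pi$, for which $\int|a|\,d\nu=1-\alpha\delta$.

For a measure with finitely many masses $\nu_j$ at points $a_j$, the Feynman formula [14] states that

$$\prod_j(1-\bar a_j\zeta)^{-2\nu_j}=\mathbb E(1-\bar\eta\zeta)^{-2},\qquad \eta=\sum_jp_ja_j,$$

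where $(p_j)$ has the Dirichlet distribution with parameters $2\nu_j$. Passing to a weak limit, we get $f=\mathbb E(1-\bar\eta\zeta)^{-2}$ for a random $\eta\in\overline{\mathbb D}$ with $\mathbb E|\eta|\le1-\alpha\delta$.

As a function of $\eta$, $(1-\bar\eta\zeta)^{-2}$ is the Poisson integral of the functions $f_e(\zeta)=(1-\bar e\zeta)^{-2}$, $|e|=1$. The Poisson kernel is at least $(1-|\eta|)/2$, and the uniform average of the $f_e$ is $1$. Thus $f$ is an average of the $f_e$, as is known [19], and more precisely

$$f=\frac{\alpha\delta}2+\int f_e\,d\Pi(e),\qquad \Pi\ge0\ \text{ of total mass }\ 1-\frac{\alpha\delta}2. \tag{11}$$

**Step 2 [Random discs].** Cut $(0,1]$ at the points of a Poisson process of intensity $\beta\,dt/t$. Let $a(t)$ be constant on the resulting intervals, with independent values of law $\mu$. For a quantity $\Phi$ depending on this path and on $\tau\in(0,1)$, write

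$$\langle\Phi\rangle=\mathbb E\int_0^1\Phi\,\beta\tau^{-\beta-1}d\tau.$$

We claim that for every measurable $\xi$ which is positive $\mu$-almost everywhere,

$$1+\Big\langle\mathbf 1\Big\{\int_\tau^1\xi(a(t))\,dt<\tau\Big\}\Big\rangle=\exp\Big\{\beta\int\log(1+1/\xi)\,d\mu\Big\}. \tag{12}$$

Rescale $[\tau,1]$ to $[1,T]$ with $T=1/\tau$, so that the weight becomes $\beta T^{\beta-1}dT$. The density for exactly $m-1$ cuts $t_1<\dots<t_{m-1}$ is $T^{-\beta}\prod(\beta/t_i)$. In terms of the interval lengths $\ell_i$, the bracket in (12) equals

$$\sum_{m\ge1}\beta^m\int d\mu^{\otimes m}\int_{\sum\xi(a_i)\ell_i<1}\ \prod_{i=1}^m\frac{d\ell_i}{1+\ell_1+\dots+\ell_i}.$$

The sum of the integrand over the $m!$ permutations of the $\ell_i$ is

$$\int_{R_+^m}e^{-\max y_i-\sum y_i\ell_i}\,dy=\int_0^\infty e^{-s}\prod_i\frac{1-e^{-s\ell_i}}{\ell_i}\,ds,$$

as one sees by splitting the left side according to the order of the $y_i$. Replace $\ell_i$ by $\ell_i/s$ and integrate in $s$. The symmetrized inner integral becomes

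$$\frac1{m!}\prod_i\int_0^\infty e^{-\xi(a_i)\ell}\,\frac{1-e^{-\ell}}{\ell}\,d\ell=\frac1{m!}\prod_i\log\Big(1+\frac1{\xi(a_i)}\Big).$$

Summing over $m$ proves (12). By (10),

$$w=1+\langle\mathbf 1_{D_\tau}\rangle,\qquad D_\tau=\Big\{\zeta\in\mathbb D:\int_\tau^1x(\zeta,a(t))\,dt<\tau\Big\}. \tag{13}$$

Denote

$$Z=\int_\tau^1\frac{|a|^2\,dt}{1-|a|^2},\qquad V=\int_\tau^1\frac{a\,dt}{1-|a|^2},\qquad \lambda=\frac\tau Z.$$

The function $Z(\tau)$ decreases to $0$ as $\tau\to1$, so there is a unique $\tau_0$ with $Z(\tau_0)=\tau_0$. We have $0\in D_\tau$ exactly when $\tau>\tau_0$. Hence (13) gives $\mathbb E\tau_0^{-\beta}=w(0)<\infty$.

The inequality defining $D_\tau$ is $(1+Z)|\zeta|^2-2\,\mathrm{Re}(\bar\zeta V)+Z-\tau<0$. So $D_\tau$ is empty, or is a disc with closure in $\mathbb D$ whose center $c$ and radius $R$ satisfy $|c|^2-R^2=(Z-\tau)/(1+Z)$. The Cauchy–Schwarz inequality gives $|c|^2\le Z/(1+Z)$. Therefore

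$$\frac{R^2}{|c|^2}\le\lambda\le\frac\tau{\tau_0}\quad(\tau<\tau_0),\qquad\qquad \frac{|c|^2}{R^2}\le\frac{\tau_0}\tau\quad(\tau>\tau_0). \tag{14}$$

We can now integrate (13) term by term:

$$P_f(w)=1+\langle P_f(\mathbf 1_{D_\tau})\rangle,\qquad S_f(w)=\langle S_f(\mathbf 1_{D_\tau})\rangle. \tag{15}$$

To justify the second equality, perform the angular integration in (6) first. For $\tau<\tau_0$, (14) gives $\frac1\pi\int_{D_\tau}|\zeta|^{-2}dA\le-\log(1-\tau/\tau_0)$. For $\tau>\tau_0$, the angular integral vanishes unless $R-|c|\le|\zeta|\le R+|c|$. This range has logarithmic length at most $\log\frac{\sqrt\tau+\sqrt{\tau_0}}{\sqrt\tau-\sqrt{\tau_0}}$. Each bound has bracket at most a constant times $\mathbb E\tau_0^{-\beta}$, so Fubini's theorem applies.

**Step 3 [Contribution of one disc].** Let $D_\tau$ be nonempty. For a holomorphic $g$ put $\Delta_g=|S_g(\mathbf 1_{D_\tau})|-\mathrm{Re}\,P_g(\mathbf 1_{D_\tau})$. This is a sublinear function of $g$. The mean value property and Stokes' formula give

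$$P_g(\mathbf 1_{D_\tau})=R^2g(c),\qquad S_g(\mathbf 1_{D_\tau})=\frac1{2\pi i}\oint_{\partial D_\tau}\frac{g\,d\zeta}{\bar\zeta}=\begin{cases}-R^2\bar c^{-2}g(c-R^2/\bar c),&\tau<\tau_0,\\0,&\tau>\tau_0.\end{cases} \tag{16}$$

If $\tau>\tau_0$, then $|c|<R<1-|c|$. So $|c|<1/2$ and $\mathrm{Re}\,f_e(c)>0$, and both $\Delta_1$ and $\Delta_{f_e}$ are negative.

If $\tau<\tau_0$, then $\Delta_1\le\lambda$ by (14). We show that in this case

$$\Delta_{f_e}\le\lambda+\max\Big\{\frac{2\tau}{(1+\tau)^2},\ \frac94\sqrt{\tau\lambda}\,(1-\lambda)\Big\}. \tag{17}$$

By rotation take $e=1$, and write $P,S$ for the quantities (16) with $g=f_1$. The mapping $\zeta'=(1+\zeta)/(1-\zeta)$ sends $D_\tau$ to a disc in the right half-plane. Its center $C$ and radius $\varrho$ are given by $C+1=2(1-\bar c)/\Lambda$ and $\varrho=2R/\Lambda$, where $\Lambda=|1-c|^2-R^2$. So (16) becomes

$$P=\frac{\varrho^2}{(1+\bar C)^2},\qquad |S|=\frac{\varrho^2}{|C-1|^2}.$$

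Let $a'(t)$ be the image of $a(t)$. By (13), the image disc is the set where the quadratic function

$$\int_\tau^1\frac{|\zeta'-a'|^2}{4\,\mathrm{Re}\,a'}\,dt-\tau\,\mathrm{Re}\,\zeta'=A(|\zeta'-C|^2-\varrho^2),\qquad A=\int_\tau^1\frac{dt}{4\,\mathrm{Re}\,a'},$$

is negative. Its value at $\zeta'=1$ is $Z-\tau$. Comparing coefficients gives $4AY=1+\tau$ for $Y=\mathrm{Re}\,C$. By Cauchy–Schwarz the function is at least

$$A\Big(\mathrm{Re}\,\zeta'-\frac{1-\tau}{4A}\Big)^2-\tau\,\mathrm{Re}\,\zeta'\ge-\frac\tau{4A}.$$

Consequently, for $\tau$ on either side of $\tau_0$,

$$\omega:=\frac{\varrho^2}{4Y^2}\le\frac\tau{(1+\tau)^2},\qquad |P|\le\frac{4\tau}{(1+\tau)^2}. \tag{18}$$

Put $J=A\varrho^2=(1+\tau)\omega Y$ and $N=|C-1|^2/(4Y)$. Then $(1+\tau)N=J+Z-\tau$, and

$$|S|-\lambda=(1-\lambda)\frac{J-\tau}{(1+\tau)N}\le(1-\lambda)\,\omega\,\frac{Y-1}N. \tag{19}$$

Introduce

$$\chi=\frac1N,\qquad r=\sqrt{\frac N{N+1}},\qquad y=\frac{Y+1}{2(N+1)}-1.$$

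The relation $(Y+1)^2\le|C+1|^2=4Y(N+1)$ means that $|y|\le r$. Direct substitution gives

$$\mathrm{Re}\,P=\omega(2y^2+2y+1-r^2),\qquad \Gamma:=\frac{Y-1}N-\frac{\mathrm{Re}\,P}\omega=1+r^2+2\chi y-2y^2.$$

In particular, $\Gamma\le1+\frac1{1+\chi}+\frac{\chi^2}2$. Consider three cases.

- Let $J\le\tau$. Then $|S|\le\lambda$ and $-\mathrm{Re}\,P\le\omega/2$.
- Let $J>\tau$ and $\chi\le1$. Then $Y>1$, so $\Delta_{f_1}-\lambda\le\omega\Gamma\le2\omega$.
- Let $J>\tau$ and $\chi>1$. Then $r^2<1/2$ and $\mathrm{Re}\,P\ge0$, so $\Delta_{f_1}-\lambda\le(1-\lambda)\omega\Gamma$.

In the first two cases (17) follows from (18). In the third we have $\Gamma\le\frac94\sqrt\chi$. Indeed, if $\chi<2r$, then $1<\chi<\sqrt2$ and $\Gamma\le\frac32+\frac{\chi^2}2\le\frac94\sqrt\chi$; by convexity the last inequality need only be checked at the endpoints. If $\chi\ge2r$, then $\Gamma$ is largest at $y=r$, and

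$$\Gamma\le\sqrt\chi\,\sqrt{1-r^2}\,(2+r)\le\sqrt\chi\,(2-r^2+r)\le\tfrac94\sqrt\chi.$$

Finally, $J>\tau$ gives $(1+\tau)N>Z$, so $\omega\sqrt\chi\le\tau/\sqrt Z=\sqrt{\tau\lambda}$. This proves (17).

**Step 4 [Summation].** Let $M(t)=\max_{0\le s\le t}\sqrt s\,(1-s)$. Taking $s=\tau/(1+\tau)$ shows that $\sqrt\tau/(1+\tau)^2\le M(\tau)$. Both $\tau$ and $\lambda$ are at most $\tau/\tau_0$, so the maximum in (17) is at most $\frac94\sqrt\tau\,M(\tau/\tau_0)$. Since $\beta\le1/2$, its bracket over $\tau<\tau_0$ is at most

$$\frac{9\beta}4\int_0^1M(t)\,\frac{dt}t=\frac{9\alpha}8\cdot\frac{16+6\log3}{9\sqrt3}<1.64\,\alpha. \tag{20}$$

For the term $\lambda$, apply (12) with $\xi=\theta\,x(0,\cdot)$, where $0<\theta\le1$. By Jensen's inequality,

$$1+\langle\mathbf 1\{\lambda>\theta\}\rangle=w(0)\,\theta^{-\beta}e^{\beta\int\log(1-(1-\theta)|a|^2)\,d\mu}\le w(0)\,\theta^{-\beta}\big(1-\beta(1-\theta)(1-\delta)^2\big).$$

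Subtract the value $w(0)$ taken at $\theta=1$ and integrate over $\theta$. With

$$k=\frac\alpha{2-\alpha},\qquad b=\frac{2\alpha}{(2-\alpha)(4-\alpha)},$$

this gives $\langle\lambda\mathbf 1\{\lambda<1\}\rangle\le w(0)\,(k-b(1-\delta)^2)$. Also $w(0)\ge(1-\delta)^{-\alpha}$ by Jensen's inequality, and $(1-\delta)^{2-\alpha}\ge1-(2-\alpha)\delta$. Combining these bounds with (11), Step 3 and (20), we obtain

$$\langle\Delta_f\rangle\le k\,w(0)-b\big(1-(2-\alpha)\delta\big)+1.64\,\alpha\Big(1-\frac{\alpha\delta}2\Big), \tag{21}$$

and also the cruder bound $\langle\Delta_f\rangle\le k\,w(0)+1.64\,\alpha$.

The function $E(\delta)=1+b(1-(2-\alpha)\delta)-\frac{5\alpha}3(1-\frac{\alpha\delta}2)$ is affine, and

$$E(0)=\frac{(1-\alpha)(5\alpha^2-28\alpha+24)}{3(2-\alpha)(4-\alpha)}\ge0,\qquad E(1)=1-b(1-\alpha)-\tfrac56\alpha(2-\alpha)\ge1-\tfrac16-\tfrac56=0.$$

Hence $E(\delta)\ge0$. Since $5/3-1.64>1/50$, relations (15) and (21) give $\mathrm{Re}\,P_f(w)-|S_f(w)|\ge-k\,w(0)+\alpha/100$. By (7),

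$$\mathrm{Re}\,h_z-|h_{\bar z}|\ge\frac{1-\alpha}{2-\alpha}\,w+\frac\alpha{200}. \tag{22}$$

The chosen point was arbitrary, so by continuity (22) holds on all of $\Omega$. In particular, $dh$ is nonsingular. Integrating (22) along the segment $[z,z']\subset\Omega$ gives

$$|h(z')-h(z)|\ge\frac{1-\alpha}{2-\alpha}\int_{[z,z']}w\,|dz|+\frac\alpha{200}|z'-z|.$$

The integral is the length of a curve in $\mathbf X$ joining the two points. This proves injectivity and the lower bound in (8).

For the upper bound, (18) gives

$$\langle|P_f(\mathbf 1_{D_\tau})|\rangle\le2\alpha\int_0^1\frac{d\tau}{\sqrt\tau\,(1+\tau)^2}=\Big(1+\frac\pi2\Big)\alpha<2.58\,\alpha.$$

Thus $|P_f(w)|\le1+2.58\,\alpha$ and $|S_f(w)|\le k\,w(0)+(1.64+2.58)\alpha$. Since $\|dh(v)\|\le(|h_z|+|h_{\bar z}|)/w$, formula (7) yields (9). The right side of (9) is at most $1+4\alpha$, and the proof is complete. □

**Corollary of Theorem 1.** Let $\mathbf X$ be a complete surface diffeomorphic to the plane, with $\kappa\ge0$ and total curvature $2\pi\alpha$, $0<\alpha<1$. Let $\mathbf X^1\subset\mathbf X^2\subset\dots$ be Convex caps whose interiors cover $\mathbf X$, and normalize their Embedding mappings to vanish at a fixed point. These mappings have locally uniform subsequential limits. Each limit is a homeomorphism onto $R^2$ satisfying

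$$\frac{1-\alpha}{2-\alpha}\,d(X,X')\le\|h(X)-h(X')\|\le\frac1{2-\alpha}\,d(X,X'). \tag{23}$$

No homeomorphism of $\mathbf X$ onto $R^2$ has smaller distortion.

*Proof:* The solutions $u_m$ of (4) on $\mathbf X^m$ increase with $m$. By Harnack's principle they either tend to infinity locally uniformly or converge to a nonconstant positive superharmonic function. The latter is impossible because $\mathbf X$ is conformally the plane [20]. The last term in (9) therefore tends to zero, and the Arzelà–Ascoli theorem gives limits satisfying (23). The image of a limit is open and closed, so it is $R^2$.

Optimality is a standard argument. Suppose a homeomorphism multiplies distances by factors in $[1,L]$. The image of the geodesic circle of radius $t$ surrounds a disc of radius $t$, so that circle has length at least $2\pi t/L$. By the coarea formula, the geodesic ball has area at least $\pi t^2/L$. This area is $(1-\alpha+o(1))\pi t^2$ as $t\to\infty$ [21]. Hence $L\ge1/(1-\alpha)$. □

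## 4 Sample-based Embedding

Let $L_i$ be the estimated tangent planes, with orthonormal bases $Q_i$, and let $d_i$ be the projection distance from $L_i$ to $L(X_i)$. For a fixed $s\ge0$ and $\varepsilon=\varepsilon_n\to0$, take the weights of Ref. [1]:

$$K_{ij}=\mathbf 1\{\|X_i-X_j\|<\varepsilon\}\;e^{-s\|X_i-X_j\|^2/\varepsilon^2}\,\mathrm{Det}^2(Q_i^TQ_j).$$

We make two assumptions.

- **Uniform sampling:** $\mathbf X$ can be split into $n$ cells of equal area, the $i$-th lying within distance $o(\varepsilon)$ of $X_i$, uniformly in $i$.
- **Tangent accuracy:** $\max_i d_i\to0$ and $n^{-1}\sum_i d_i^2=o(\varepsilon^2)$.

The first holds almost surely for independent uniform points if $\varepsilon\sqrt n/(\log n)^{3/4}\to\infty$ [22]. The second allows errors $O(\varepsilon)$ within distance $\varepsilon$ of the boundary and $o(\varepsilon)$ elsewhere.

**Theorem 2.** On a Convex cap, let $(H_i)$ be a global minimizer of (1), and let $(h_i)$ minimize (2). Then there are rigid motions $O_n$, reflections allowed, such that $n^{-1}\sum_i\|O_nh_i-h(X_i)\|^2\to0$.

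*Proof:* Identify $\mathbf X$ with $\Omega$, and regard arrays as functions constant on cells. On $U=\Omega\times\{|v|<2\}$ define

$$\nabla_\varepsilon\varphi=\frac{\varphi(z+\varepsilon v)-\varphi(z)}\varepsilon,\qquad k_n=K_{ij}\,w^2(z)\,w^2(z+\varepsilon v),\qquad B_n=\frac{H_i^T(X_j-X_i)}\varepsilon.$$

Here $i,j$ index the cells containing $z$ and $z+\varepsilon v$, and all three quantities are zero if $z+\varepsilon v\notin\Omega$. For large $n$, up to positive factors and additive constants, (1) and (2) are

$$\int_Uk_n\|\nabla_\varepsilon H\|^2,\qquad \int_Uk_n\|\nabla_\varepsilon h-B_n\|^2.$$

The $k_n$ converge boundedly almost everywhere to $k_\infty=w^4e^{-sw^2|v|^2}\mathbf 1\{w|v|<1\}$. For a linear mapping $B$, the integral $\int k_\infty\|Bv\|^2dv$ is $\|B\|_F^2$ times a constant independent of $z$. For the sample values of a smooth $\varphi$, we have $\nabla_\varepsilon\varphi\to d\varphi(v)$ in $L^2(U)$.

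Suppose $\varphi_n$ has bounded mean and $\int k_n\|\nabla_\varepsilon\varphi_n\|^2$ is bounded. The weight $k_n$ is bounded below when $|v|$ is less than a fixed small constant and $z+\varepsilon v\in\Omega$. By Theorems 1.1 and 1.2 of Ref. [23], such a sequence is precompact in $L^2(\Omega)$, and its limits $\varphi$ lie in $W^{1,2}$. Subdividing segments in the convex set $\Omega$ shows that $\nabla_\varepsilon\varphi_n$ is bounded in $L^2(U)$. Testing against smooth functions identifies its weak limit as $d\varphi(v)$. Hence, whenever $B_n'\to B'$ in $L^2(U)$, weak lower semicontinuity gives

$$\liminf\int_Uk_n\|\nabla_\varepsilon\varphi_n-B_n'\|^2\ge\int_Uk_\infty\|d\varphi(v)-B'\|^2. \tag{24}$$

As a competitor in (1), take the orthonormal bases of $L_i$ nearest to the values $H(X_i)$ of the frame in Lemma 1. They differ from these values by $o(\varepsilon)$ in $L^2$, so their energy tends to that of $H$. By (24) with $B_n'=0$, every limit of the minimizing frames minimizes the first integral in (3). By Lemma 1 it is $H$, up to a constant orthogonal matrix.

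Along such a subsequence, after an orthogonal transformation, $B_n\to H^Tv$ in $L^2(U)$. Normalize $(h_i)$ to have mean zero. Comparison with $(h(X_i))$ bounds its energy, and by (24) every limit minimizes the second integral in (3). So the limit is $h$ up to a translation. The argument applies to every subsequence. □

## 5 Examples

The metrics below are smooth, so Nash's theorem realizes them on surfaces in some $R^p$. If $w=w(|\zeta|^2)$ is radial and $\psi=w\zeta^j$, then (5) becomes

$$2h=\bar\zeta^{-j-1}\int_0^{|\zeta|^2}w(t)\,t^j\,dt+\zeta^{j+1}\int_0^1w(t)\,t^j\,dt. \tag{25}$$

**Example 1** shows *sharpness of the lower bound*. For $\sigma>0$ take the rounded cone

$$F(\zeta)=\zeta,\qquad w=\Big(\frac{1+\sigma}{|\zeta|^2+\sigma}\Big)^{\alpha(1+\sigma)/2}.$$

It has $\kappa>0$, $\kappa_g=1-\alpha$ and total curvature $2\pi\alpha$. As $\sigma\to0$, formula (25) shows that the radial stretching factor of $h$ at $|\zeta|=r$ tends to

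$$\frac{1-\alpha+r^\alpha}{2-\alpha}.$$

Taking $r$ small proves that the lower constant in (8) cannot be increased. On the same surfaces, the distortion of the conformal mapping $F$ is $w(0)\to\infty$. □

**Example 2** shows *folding when the boundary is not convex*. Keep $w$ from Example 1, with any $\alpha>0$, and take $F'=(1-\rho\zeta)^2$ with $0<\rho<1$. The curvature measure is unchanged. By (25) and linearity, on the unit circle

$$2\partial h=2F'+I,\qquad 2\bar\partial h=-\zeta^2I,\qquad I(\zeta)=-\int_0^1t\,w'(t)\,F'(t\zeta)\,dt.$$

The Jacobian determinant there is $|F'|^2+\mathrm{Re}(F'\bar I)$. For $\rho=1$ we have $F'=-\zeta|1-\zeta|^2$ and $I(1)>0$, so this expression is negative at points $\zeta\ne1$ near $1$. At such a point it remains negative for $\rho$ slightly less than $1$.

On any surface, (5) shows that the integral of the determinant is

$$\tfrac14\big(\|\psi\|^2+3\|G'\|^2-\|\bar\partial T\psi\|^2\big)\ge0,$$

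because $\bar\partial T$ is a contraction in $L^2(\mathbb D)$. So here the determinant takes both signs, and $h$ is not one-to-one. □

**Example 3** shows *folding when the curvature changes sign*. For $0<\gamma<1/6$ and $0<a<1/2$ take

$$F(\zeta)=\zeta,\qquad w=\Big(\frac{|\zeta|^2+\sigma}{1+\sigma}\Big)^{\gamma/2}\Big(\frac{|m_a(\zeta)|^2+\sigma}{1+\sigma}\Big)^{-\gamma},\qquad m_a(\zeta)=\frac{\zeta-a}{1-a\zeta}.$$

Here $\kappa_g\ge1-6\gamma>0$ and $\int|\kappa|\le6\pi\gamma$. Let $\sigma\to0$. Then $w(0)\to0$, and the limit of $P_1(w)$ is bounded uniformly in $a$. The second factor of $w$ is uniformly smooth near $0$, so

$$S_1(w)\to-\frac1\pi\int_{\mathbb D}\frac{|\zeta|^\gamma\,|m_a(\zeta)|^{-2\gamma}}{\bar\zeta^2}\,dA.$$

The substitution $\zeta=a\eta$ shows that, as $a\to0$, this integral is asymptotic to

$$a^{-\gamma}\int_{\mathbb C}\frac{|\eta|^\gamma\,|1-\eta|^{-2\gamma}}{\bar\eta^2}\,dA.$$

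The last integral converges absolutely. It is positive because, by the binomial series, $|1-\eta|^{-2\gamma}$ has positive Fourier coefficients on every circle centered at $0$. By (7), the Jacobian determinant at $0$ is negative for small $a$ and then small $\sigma$. As in Example 2, $h$ is not one-to-one. □

Thus neither $\kappa\ge0$ nor $\kappa_g\ge0$ in Theorem 1 can be replaced by smallness of the total absolute curvature.
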